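\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}

\title{A short proof of the corrected Bessel--Legendre stability test for two dimensional time delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In their study of a TCP/AQM model, Belamfedel Alaoui, Rojas, Hmamed and Tissir proposed a linear matrix inequality test for asymptotic stability. It concerns linear continuous Roesser systems with one constant delay in each direction and bounded, compactly supported boundary data. This note gives a short, self-contained proof that uses no Lyapunov--Krasovskii functional. The state is multiplied by a scalar weight, and the inequality is integrated once over the quadrant and once along a line. The printed test needs correction: it contains misprints, and a counterexample shows that its non-strict sign does not force decay as $t_1+t_2\to\infty$. With the misprints corrected and a strict sign, our proof gives pointwise exponential decay. A separate argument settles the non-strict sign: the system is then asymptotically stable if and only if an explicit rank condition holds.
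\end{abstract}

\end{frontmatter}

\section{Introduction}

Active Queue Management (AQM) regulates TCP sources by dropping or marking packets. Its fluid models are delay differential equations, see \cite{misra,xu}. \cite{source} gave the source and the router separate time variables. Their linearized model is a two dimensional (2D) Roesser system with delays. Their main theorem is a linear matrix inequality (LMI) test for the asymptotic stability of such systems, and a feedback design follows from it.

The usual tool for these questions is a Lyapunov function with one component per direction. \cite{emelianova} use it for exponential stability without delays, and \cite{knorn} treat semidefinite LMIs, also without delays. With delays it becomes a Lyapunov--Krasovskii functional (LKF). \cite{badie} combine an LKF with the Wirtinger inequality, while \cite{source} use the Bessel--Legendre inequality of \cite{seuret}. For a recent one dimensional use of this method, see \cite{haskouki}.

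The method closest to ours is that of \cite{barreau}. In one dimension, they derive $L^2$ stability from Legendre projections through integral quadratic constraints, in the spirit of \cite{megretski}. Lemma~\ref{lem} below is a constraint of their kind, with the polynomials of \cite{seuret}, and we do not claim its idea as new. Exponential weighting is also classical, see \cite{desoer}.

\textbf{Motivation:} The only proof of the test known to us is the original one. It builds an LKF from augmented vectors, single integrals and double integrals in both directions, computes its divergence, and bounds the result with a quoted inequality. It stops at the sign of the divergence, so the convergence of the state still has to be proved.

We first remove the boundary data by a cutoff. Every signal then has zero past, and the integral terms of the LKF can be replaced by one observation: delaying a nonnegative signal cannot increase its integral over $[0,b]$. Two integrations of the LMI then bound the state at every point. This proves the strict test, with exponential decay (Theorem~\ref{main}), from the inequalities of Bessel, Young and Gronwall alone.

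The printed statement has to be corrected, as explained in Remark~\ref{corr} and Section~\ref{examples}. In particular, it has a non-strict sign, which is not sufficient. So that no valid case is lost, Theorem~\ref{sharp} determines exactly when the non-strict test gives asymptotic stability. The proof of Theorem~\ref{main} does not depend on it.

\textbf{Notation:} $|a|$ is the Euclidean norm, $|a|_Z^2=a^TZa$, and $\col$ stacks vectors. The superscripts $h$ and $v$ mark horizontal and vertical components. Thus $A^{hv}$ is the block of $A$ that maps vertical components to horizontal ones. The letter $C$ denotes varying constants. They may depend on the system, on the matrices of the LMI and on the number $T$ below, but not otherwise on the boundary data.

\section{Two dimensional time delay systems}

\subsection{Linear model}

Let $\tau_1,\tau_2>0$ and $x=\col(x^h,x^v)\in\mathbb R^{n_h+n_v}$. Put
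\begin{align*}
Dx&=\col(\partial x^h/\partial t_1,\ \partial x^v/\partial t_2),\\
x_\tau(t_1,t_2)&=\col\big(x^h(t_1-\tau_1,t_2),\ x^v(t_1,t_2-\tau_2)\big).
\end{align*}
For arbitrary real matrices $A$ and $A_\tau$, the 0-input system is
\begin{equation}\label{S}
Dx=Ax+A_\tau x_\tau,\qquad t_1,t_2\ge0 .
\end{equation}
The boundary data prescribe $x^h$ on $[-\tau_1,0]\times\mathbb R_+$ and $x^v$ on $\mathbb R_+\times[-\tau_2,0]$. They are Borel functions bounded by a number $L$, and they vanish for $t_2>T$ and for $t_1>T$, respectively.

A solution is a locally bounded Borel function that satisfies the integral form of \eqref{S} at every point. Picard iteration gives exactly one, and we take the right side of \eqref{S} as the value of $Dx$ everywhere. The function $m(s)=\max(L,\sup_{t_1+t_2\le s}|x|)$ satisfies $m(s)\le2L+C\int_0^sm$. Hence Gronwall's inequality gives
\begin{equation}\label{local}
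|x(t_1,t_2)|\le 2Le^{C(t_1+t_2)} .
\end{equation}

\subsection{Problem definition}

\cite{source} do not spell out their notion of stability, so we use the customary one. System \eqref{S} is \emph{asymptotically stable} if, for every $T$ and all data as above, $\sup|x|\le CL$ and $x(t_1,t_2)\to0$ as $t_1+t_2\to\infty$.

\begin{description}
\item[Problem 1:] Deduce asymptotic stability of \eqref{S} from the LMI.
\item[Problem 2:] Find a gain $K$ that gives the same property to the closed loop
\begin{equation}\label{CL}
Dx=(A+BK)x+(A_\tau+B_\tau K)x_\tau .
\end{equation}
\end{description}

The LMI contains one copy of the following quadratic form for each direction. For a vector $\xi=\col(\xi_1,\dots,\xi_5)$ with five blocks of equal size, let
\begin{gather*}
\gamma_0=\xi_1-\xi_2,\qquad \gamma_1=\xi_1+\xi_2-2\xi_3,\\
\gamma_2=\xi_1-\xi_2-6\xi_4,\qquad \eta=\col(\xi_1,\tau\xi_3,\tau\xi_4),
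\end{gather*}
and
\begin{align}\label{q}
q(\xi)={}&2\eta^TP\col(\xi_5,\gamma_0,\gamma_1)+|\xi_1|_Q^2-|\xi_2|_Q^2\nonumber\\
&+\tau^2|\xi_5|_R^2-\sum_{k=0}^2(2k+1)|\gamma_k|_R^2 .
\end{align}
For a function $y$ of one variable, write $t_s=t-\tau+\tau s$ and
\begin{align*}
\xi[y](t)=\col\Big(&y(t),\ y(t-\tau),\ \int_0^1y(t_s)\,ds,\\
&\int_0^1(2s-1)y(t_s)\,ds,\ \dot y(t)\Big).
\end{align*}

\begin{lem}\label{lem}
Let $\tau>0$ and let $P,Q,R$ be symmetric positive semidefinite. If $y$ is locally Lipschitz on $[-\tau,\infty)$ and zero on $[-\tau,0]$, then $\int_0^bq(\xi[y](t))\,dt\ge0$ for all $b\ge0$.
\end{lem}

\begin{pf}
The polynomials $\ell_0=1$, $\ell_1=2s-1$ and $\ell_2=6s^2-6s+1$ are orthogonal on $[0,1]$, with $\int_0^1\ell_k^2=1/(2k+1)$. Since $\ell_1'=2$ and $\ell_2'=6\ell_1$, integration by parts gives $\gamma_k=\tau\int_0^1\ell_k(s)\dot y(t_s)\,ds$. Therefore $\dot\eta=\col(\xi_5,\gamma_0,\gamma_1)$ and, by Bessel's inequality,
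\[
\rho:=\tau^2\int_0^1|\dot y(t_s)|_R^2\,ds-\sum_{k=0}^2(2k+1)|\gamma_k|_R^2\ge0 .
\]
Now \eqref{q} reads
\begin{align}\label{id}
q={}&\frac{d}{dt}|\eta|_P^2+\big(|y(t)|_Q^2-|y(t-\tau)|_Q^2\big)\nonumber\\
&+\tau^2\int_0^1\big(|\dot y(t)|_R^2-|\dot y(t_s)|_R^2\big)\,ds+\rho .
\end{align}
Each term has a nonnegative integral over $[0,b]$. For the first, this holds because $\eta(0)=0$. For the next two, it holds because delaying a nonnegative function with zero past cannot increase its integral over $[0,b]$. $\square$
\end{pf}

\section{LMI conditions for stability analysis and feedback gain synthesis}

We treat Problem 1 first. Problem 2 then reduces to it by a change of coordinates.

\subsection{Stability analysis}

Let $q^h$ and $q^v$ be the forms \eqref{q} built from $(\tau_1,P^h,Q^h,R^h)$ and $(\tau_2,P^v,Q^v,R^v)$. From now on $\xi_i=\col(\xi_i^h,\xi_i^v)$, and $\xi^j=\col(\xi_1^j,\dots,\xi_5^j)$ for $j=h,v$. Given a matrix $H=\diag(H^h,H^v)$, define
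\begin{gather}
M\xi=\xi_1+\xi_2+\xi_5,\qquad g_0\xi=A\xi_1+A_\tau\xi_2-\xi_5,\nonumber\\
\Phi(\xi)=q^h(\xi^h)+q^v(\xi^v)+2(M\xi)^THg_0\xi .\label{Phi}
\end{gather}

\begin{thm}\label{main}
Let $\tau_1,\tau_2>0$. Suppose that $\Phi$ is negative definite for some symmetric positive semidefinite $P^j,Q^j,R^j$, $j=h,v$, and some $H=\diag(H^h,H^v)$. Then \eqref{S} is asymptotically stable. More precisely, there is $\alpha>0$, independent of the data, such that
\begin{equation}\label{decay}
|x(t_1,t_2)|\le CLe^{-\alpha(t_1+t_2)}\qquad(t_1,t_2\ge0).
\end{equation}
\end{thm}

\begin{pf}
\emph{The weight.} Put
\[
g_\alpha\xi=(A+\alpha I)\xi_1+A_\tau\diag(e^{\alpha\tau_1}I,e^{\alpha\tau_2}I)\xi_2-\xi_5 .
\]
Negative definiteness is an open condition. So there are $\alpha,\varepsilon>0$ such that, for all $\xi$,
\begin{equation}\label{key}
2\varepsilon|\xi|^2+q^h(\xi^h)+q^v(\xi^v)\le-2(M\xi)^THg_\alpha\xi .
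\end{equation}
Choose a smooth $w$ with $w(s)=0$ for $s\le T$ and $w(s)=e^{\alpha s}$ for $s\ge T+1$. Then $z=w(t_1+t_2)x$ has zero boundary data. By \eqref{local}, it suffices to prove $|z|\le CL$.

At the point $(t_1,t_2)$ take
\[
\xi^h=\xi[z^h(\cdot,t_2)](t_1),\qquad \xi^v=\xi[z^v(t_1,\cdot)](t_2),
\]
with delays $\tau_1$ and $\tau_2$, and let $f=g_\alpha\xi$. By \eqref{S}, $f$ vanishes outside the triangle $t_1+t_2\le T+1+\max(\tau_1,\tau_2)$. By \eqref{S} and \eqref{local}, $|f|\le CL$ on that triangle. The derivative of $|z^j|^2$ in its own direction is $2(\xi_1^j)^T\xi_5^j\le|\xi^j|^2$, so
\begin{equation}\label{trace}
|z^h|^2\le\int_0^\infty|\xi^h|^2dt_1,\qquad |z^v|^2\le\int_0^\infty|\xi^v|^2dt_2 .
\end{equation}

\emph{Integration over the quadrant.} Young's inequality turns \eqref{key} into
\[
\varepsilon|\xi|^2+q^h(\xi^h)+q^v(\xi^v)\le C|f|^2 .
\]
Integrate over $[0,b]^2$. Lemma~\ref{lem} lets us drop $q^h$ on each horizontal line and $q^v$ on each vertical line. Letting $b\to\infty$ gives $\iint|\xi|^2\le CL^2$. By \eqref{trace},
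\begin{equation}\label{line}
\int_0^\infty|z^v(t_1,t_2)|^2dt_1\le CL^2\quad\text{for every }t_2\ge-\tau_2 .
\end{equation}

\emph{Integration along a line.} Use \eqref{key} again, with $\xi^v$ replaced by $0$. Since $H$ is block diagonal, only the horizontal rows of $g_\alpha$ contribute. Their value differs from $f^h$ by a linear function of $\xi_1^v$ and $\xi_2^v$. Young's inequality now gives
\[
\varepsilon|\xi^h|^2+q^h(\xi^h)\le C\big(|f|^2+|\xi_1^v|^2+|\xi_2^v|^2\big).
\]
Fix $t_2\ge0$ and integrate over $0\le t_1\le b$. Lemma~\ref{lem} lets us drop $q^h$. By \eqref{line} at $t_2$ and at $t_2-\tau_2$, the right side contributes at most $CL^2$. Letting $b\to\infty$ and using \eqref{trace}, we get $|z^h|\le CL$. Exchanging the two directions gives $|z^v|\le CL$. $\square$
\end{pf}

\begin{rem}\label{corr}
In the notation of \citet[Section 3.1]{source}, $\Phi$ is the quadratic form of
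\[
\Pi-\Gamma^T\mathcal R\Gamma+2M^THg_0 .
\]
As in their proof, $Q$ and $R$ are block diagonal and the rows of $\Gamma$ are grouped by direction. We have restored the factor $P^h$, which is missing from their $\Pi$. We have also replaced $2e_4$ and $6e_5$ in their $\Gamma$ by $2e_3$ and $6e_4$, where $e_i\xi=\xi_i$. These are the expressions that their own proof produces. Finally, their LMI is printed with the sign $\le$. Section~\ref{examples} shows that the test fails with the printed $\Gamma$, and also with the printed sign.
\end{rem}

\begin{rem}
The proof needs only semidefinite $P^j,Q^j,R^j$. It also needs no derivative of the boundary data, whereas the double integrals of the LKF involve one. The second integration is what makes the conclusion pointwise. An $L^2$ bound on the quadrant alone does not control a single line, since $x^h$ need not be continuous in $t_2$.
\end{rem}

With the sign $\le$, the only obstruction is a constant mode that lies in one direction.

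\begin{thm}\label{sharp}
Let $\tau_1,\tau_2>0$. Suppose that $\Phi\le0$ for some symmetric positive definite $P^j,Q^j,R^j$ and some invertible $H=\diag(H^h,H^v)$. Then \eqref{S} is asymptotically stable if and only if the first $n_h$ columns of $A+A_\tau$ are linearly independent and the last $n_v$ columns are linearly independent.
\end{thm}

The proof is in Appendix A.

\subsection{Feedback control synthesis}

The second result of \cite{source} follows by their change of coordinates. The last term of $g_1$, printed there as $-e_8$, must be $-He_5$.

\begin{thm}\label{feedback}
Let $\tau_1,\tau_2>0$, let $P^j,Q^j,R^j$ be symmetric positive semidefinite, and let $H=\diag(H^h,H^v)$ be invertible. For a matrix $V$, put
\[
g_1\xi=(AH+BV)\xi_1+(A_\tau H+B_\tau V)\xi_2-H\xi_5 .
\]
If $q^h(\xi^h)+q^v(\xi^v)+2(M\xi)^Tg_1\xi$ is negative definite, then \eqref{CL} with $K=VH^{-1}$ satisfies \eqref{decay} for some $\alpha>0$.
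\end{thm}

\begin{pf}
Since $H$ is block diagonal, $H^{-1}x$ solves \eqref{S} with the matrices $H^{-1}(AH+BV)$ and $H^{-1}(A_\tau H+B_\tau V)$. For that system $Hg_0=g_1$, so Theorem~\ref{main} applies. $\square$
\end{pf}

\section{Examples}\label{examples}

Two examples justify the corrections. In both, $n_h=n_v=1$ and $\tau_1=\tau_2=1$. The two directions are identical and uncoupled, so it is enough to compute the part of $\Phi$ that belongs to one of them.

\emph{Example A: the non-strict sign.} Take $A=-I$, $A_\tau=I$, $H=I$, $Q^j=2$, $R^j=1$, and the positive definite $P^j$ given by
\[
|\eta|_{P^j}^2=2\eta_1^2+(\eta_1-\eta_2)^2+\eta_3^2 .
\]
The term $2\eta_1^2$, the terms in $Q^j$ and the term in $H$ contribute
\[
4\xi_1\xi_5+2(\xi_1^2-\xi_2^2)+2\big(\xi_2^2-(\xi_1+\xi_5)^2\big)=-2\xi_5^2 .
\]
Since $2(\xi_1-\xi_3)=\gamma_0+\gamma_1$ and $6\xi_4=\gamma_0-\gamma_2$, the whole form is
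\begin{align*}
&-\xi_5^2-2\gamma_0^2-3\gamma_1^2-5\gamma_2^2\\
&\qquad+\xi_5\gamma_0+\xi_5\gamma_1-\tfrac23\gamma_0\gamma_1-\tfrac13\gamma_1\gamma_2 .
\end{align*}
Applying $|ab|\le(a^2+b^2)/2$ to each product shows that $\Phi\le0$. Yet $x^h=\psi(t_2)$, $x^v=0$ is a solution for every smooth compactly supported $\psi$. It does not decay as $t_1\to\infty$ on any line where $\psi(t_2)\ne0$.

\emph{Example B: the printed $\Gamma$.} If the factor $P^h$ is omitted too, then $\xi_3^h$ enters the form linearly, with a coefficient that is not identically zero. The LMI is then never feasible. So restore $P^h$, keep the printed $\Gamma$, and take $A=A_\tau=I$, $H=-I$ and $R^j=1$. With $P^j=0$, $Q^j=0$ and $\sigma=\xi_1+\xi_2$, the form is
\[
-27\xi_5^2-2\sigma^2-6(\gamma_0-5\xi_5)^2-3(\sigma-2\xi_4)^2 .
\]
It is negative definite in $(\xi_1,\xi_2,\xi_4,\xi_5)$. Now let $Q^j=\delta$ and $P^j=\delta P_0$, where $P_0$ is positive definite and $(P_0)_{23}>0$. This adds $\delta$ times a form in which $\xi_3^2$ has the coefficient $-4(P_0)_{23}$. By a Schur complement, the sum is negative definite for small $\delta>0$. However, $\dot y(t)=y(t)+y(t-1)$ has a positive characteristic root, so \eqref{S} has unbounded solutions.

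\section{Conclusion}

For bounded, compactly supported boundary data, the corrected strict LMI gives pointwise exponential decay. The proof consists of a one dimensional identity, a scalar weight and two integrations, and the feedback result follows at once. Under the corrected non-strict LMI, with positive definite $P^j,Q^j,R^j$ and invertible $H$, asymptotic stability is equivalent to a rank condition on $A+A_\tau$. All these results concern the linear system. We make no claim about the nonlinear TCP/AQM model.

\appendix

\section*{Appendix A. The non-strict inequality}

We prove Theorem~\ref{sharp}. Suppose first that $(A+A_\tau)\col(a,0)=0$ with $a\ne0$. For a nonzero smooth $\psi$ with compact support in $\mathbb R_+$, the function $x=\psi(t_2)\col(a,0)$ is a solution that does not decay. The vertical case is symmetric, so the rank condition is necessary.

For sufficiency we use one classical fact \citep{hale}. Suppose that every root of $\det(\lambda I-A_0-A_1e^{-\lambda\tau})=0$ has negative real part. Then there is a matrix function $X$ on $\mathbb R_+$, bounded by a decaying exponential, such that the solution with zero past of
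\[
\dot y(t)=A_0y(t)+A_1y(t-\tau)+r(t)
\]
is $y=X*r$ for every locally integrable $r$.

Assume the rank condition. Define $z$, $\xi$ and $f$ as in the proof of Theorem~\ref{main}, but with $\alpha=0$. Extend $z$ and $f$ by zero to the plane. By \eqref{local}, it suffices to show that $|z|\le CL$ and that $z\to0$ at infinity. Each step below also holds with the two directions exchanged.

\emph{Step 1: energy.} Since $\Phi\le0$, we have $q^h+q^v\le-2(M\xi)^THf$. The right side is bounded by $CL^2$ and supported in a fixed triangle. Integrate over $[0,b_1]\times[0,b_2]$, and keep the first and last terms of \eqref{id}. As $P^v>0$ and $b_1,b_2$ are arbitrary,
\begin{equation}\label{energy}
\sup_{t_2}\int|z^v|^2dt_1+\iint\rho^h\le CL^2 .\tag{A.1}
\end{equation}
Here $\rho^h$ is the term $\rho$ of \eqref{id} for $y=z^h(\cdot,t_2)$.

\emph{Step 2: characteristic roots.} Suppose that $y=e^{\lambda t}a$, with $a\ne0$ and $\operatorname{Re}\lambda\ge0$, solves
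\[
\dot y(t)=A^{hh}y(t)+A_\tau^{hh}y(t-\tau_1).
\]
Extend all quadratic forms to complex vectors by adding their values on the real and imaginary parts. Take $\xi^h=\xi[y](0)$ and $\xi^v=0$. Then $(g_0\xi)^h=0$ and $(M\xi)^v=0$, so $\Phi(\xi)=q^h(\xi^h)$.

Identity \eqref{id} does not require a zero past. Its four terms are nonnegative here, because $|\eta|_{P^h}^2$, $|y|_{Q^h}^2$ and $|\dot y|_{R^h}^2$ are nonnegative multiples of $e^{2t\operatorname{Re}\lambda}$. Hence $\Phi(\xi)=0$ and $\rho=0$. Since $R^h>0$, equality in Bessel's inequality makes $\dot y$ a polynomial on $[-\tau_1,0]$. Thus $\lambda=0$, and we may take $a$ real.

A zero of a semidefinite form is a critical point. Differentiating $\Phi$ at $\xi$ with respect to $\xi_5^v$ gives $H^v(g_0\xi)^v=0$. Since $H^v$ is invertible, $(A+A_\tau)\col(a,0)=g_0\xi=0$. This contradicts the rank condition, so all characteristic roots have negative real part.

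\emph{Step 3: boundedness.} With convolution in $t_1$, Step 2 gives
\[
z^h=u-X*f^h,\qquad u=X*(A^{hv}z^v+A_\tau^{hv}z_\tau^v).
\]
Since $X\in L^1\cap L^2$, \eqref{energy} yields
\begin{equation}\label{bounded}
|u|+|z^h|\le CL,\qquad\sup_{t_2}\int|z^h|^2dt_1\le CL^2 .\tag{A.2}
\end{equation}
By symmetry $|z|\le CL$. Thus $Dz=Az+A_\tau z_\tau-f$ is bounded, and $z^v$ is Lipschitz in $t_2$, uniformly in $t_1$. So is $u$, because $X\in L^1$. Also, $u$ is uniformly Lipschitz in $t_1$, being a bounded solution of a delay equation with bounded forcing. Finally, $X*f^h$ tends to zero at infinity in the plane, because $f$ is bounded with compact support.

\emph{Step 4: convergence.} Let $\Delta$ be the backward difference in $t_1$ with step $\tau_1/4$. Then
\[
\Delta^4y(t)=\tau_1\int_0^1\kappa(s)\dot y(t_s)\,ds,
\]
where $\kappa$ equals $-1,3,-3,1$ on the successive quarters of $[0,1]$. Since $\Delta^4$ annihilates cubics, $\kappa$ is orthogonal to $\ell_0,\ell_1,\ell_2$. Moreover $\int_0^1\kappa^2=5$. Bessel's inequality for these four functions gives $|\Delta^4z^h|_{R^h}^2\le5\rho^h$. By \eqref{energy}, $\Delta^4z^h\in L^2(\mathbb R^2)$.

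Suppose that $|z^h(p_k)|\ge c>0$ along points $p_k$ with $|p_k|\to\infty$. By Step 3 and the Arzel\`a--Ascoli theorem applied to $u$, a subsequence of $z^h(p_k+\cdot)$ converges locally uniformly to a continuous $\zeta$ with $\zeta(0,0)\ne0$. Since $\Delta^4z^h\in L^2(\mathbb R^2)$, we have $\Delta^4\zeta=0$ almost everywhere, hence everywhere. By \eqref{bounded} and Fatou's lemma, $\zeta(\cdot,0)\in L^2(\mathbb R)$. Its Fourier transform is annihilated by $(1-e^{-i\omega\tau_1/4})^4$, which is nonzero almost everywhere. So $\zeta(\cdot,0)=0$, a contradiction. Therefore $z^h\to0$ at infinity, and likewise $z^v\to0$. $\square$

\end{document}
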